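\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Y}{\mathscr Y}
\newcommand{\G}{\mathscr G}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\GB}{\hat G_n^{\mathrm B}}
\newcommand{\pB}{\hat p_n^{\mathrm B}}
\newcommand{\oP}{o_{\mathbf P}}
\renewcommand{\d}{\,\mathrm d}

\title{The exact $L^1$-Wasserstein distance between Bayes and maximum likelihood in the deconvolution of Laplace and other ordinary smooth mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution $G_0$ on a bounded interval is to be recovered from observations contaminated with Laplace errors or, more generally, with errors whose Fourier transform decays algebraically of degree $\beta>1$. The Bayes estimator for a Dirichlet process prior and the maximum likelihood estimator merge because both are consistent. We ask whether they are closer to each other than they are to the truth, and show that they are not, unless possibly when $G_0$ is singular. For every $G_0$, their $L^1$-Wasserstein distance divided by $(\log n/n)^{1/(2\beta+1)}$ converges in probability to an explicit constant that does not depend on the base measure. For Laplace errors the constant is $\frac14\,72^{1/5}\int g_0^{3/5}p_0^{1/5}$, where $p_0$ is the sampling density and $g_0$ is the density of the absolutely continuous part of $G_0$. The whole discrepancy is the error of the Bayes estimator. Locally, the atoms of a posterior draw form a lattice with equal weights, whose spacing we determine. Almost all draws use the same lattice, so that it survives in the posterior mean. The exact first-order asymptotics of the number of clusters and of the marginal likelihood are obtained along the way.
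\end{abstract}

\section{Introduction}

This note is about the distance between two standard nonparametric estimators of a distribution observed with additive error. Let
\[X=Y+Z,\]
with $Y$ and $Z$ independent. The error $Z$ has a known density $f$, the leading example being the Laplace density $f(z)=e^{-|z|}/2$. The law $G_0$ of $Y$ is an unknown element of the set $\G$ of probability measures on a compact interval $\Y$. Writing $p_G:=G*f$, we observe an i.i.d.\ sample $X^{(n)}=(X_1,\dots,X_n)$ from $p_0:=p_{G_0}$. The two estimators are the maximum likelihood estimator (MLE) $\hat G_n$ and the Bayes estimator $\GB$, that is, the posterior mean of $G$ under a Dirichlet process prior.

When $\hat f$ decays as $|t|^{-\beta}$, the benchmark for the $L^1$-Wasserstein loss $W_1$ is the minimax rate $n^{-1/(2\beta+1)}$ of Dedecker \emph{et al.}\ (2015), which is $n^{-1/5}$ for Laplace errors. Posterior contraction in Wasserstein metrics was studied by Nguyen (2013). For Dirichlet-Laplace mixtures on a compact interval, Gao and van der Vaart (2016) obtained the $W_1$-rate $n^{-1/8}$ up to logarithms. Scricciolo (2018) extended this to unbounded supports, treated the MLE as well, and deduced from the triangle inequality that the two estimators merge: under conditions on their moment generating functions,
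\[W_1(\GB,\hat G_n)=O_{\mathbf P}(n^{-1/8}\log^{2/3}n).\]
Rousseau and Scricciolo (2024) proved a sharper inversion inequality and reached $n^{-1/5}$, up to logarithms, with a different prior, which models the mixing density as a mixture of normals. Building on that inequality, Xiong \emph{et al.}\ (2026) obtained the rate $n^{-3/16}\log^{1/2}n$ for the MLE on a compact interval. Bariletto \emph{et al.}\ (2026) allow for an unknown scale. These results on Bayes and likelihood procedures are all upper bounds, and they do not say how the two procedures compare.

We ask whether the triangle inequality loses anything. Are $\GB$ and $\hat G_n$ closer to each other than to $G_0$, as in regular parametric models? If they are not, which of the two is responsible? One would suspect the MLE, which is discrete, whereas $\GB$ is an absolutely continuous average over many configurations of atoms.

The opposite is true. For Laplace errors and every $G_0\in\G$, we prove that
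\begin{equation}\label{eq:laplace}
\Big(\frac n{\log n}\Big)^{1/5}W_1(\GB,\hat G_n)\longrightarrow\frac{72^{1/5}}4\int_\Y g_0^{3/5}p_0^{1/5}\quad\text{in probability},
\end{equation}
where $g_0$ is the density of the absolutely continuous part of $G_0$. The same limit holds with $G_0$ in place of $\hat G_n$. The reason is that, near a typical point $y$, the Bayes estimator looks like a row of equal atoms with spacing $\{72\,p_0(y)\log n/(n\,g_0(y)^2)\}^{1/5}$. We prove the corresponding statements for a class of kernels containing every real degree $\beta>1$.

Several ideas are borrowed. The form of the constants, and the fact that they ignore the singular part of $G_0$, parallel Zador's theorem on quantization, see Graf and Luschgy (2000). For integer $\beta$, the optimality of equal spacing is akin to that of the rectangle rule for periodic Sobolev classes, see Zhensykbaev (1981). For general $\beta$ we use the auxiliary functions by which Cohn and Kumar (2007) proved the universal optimality of $\Z$. The passage to a stationary limit by magnification at a random point follows Sandier and Serfaty (2015). The leave-one-out identity that controls the posterior mean is a relative of the equations of state of Watanabe (2010).

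\medskip
\noindent\emph{Organization.} Sect.~\ref{sec:bayes} describes the posterior and the Bayes estimator. Sect.~\ref{sec:ml} gives the bound on the MLE that is needed for the comparison, which is made in Sect.~\ref{sec:merge}. Sect.~\ref{sec:final} discusses limitations. Lemmas and the longer proofs are in Appendices A--E.

\medskip
\noindent\emph{Notation.}

\noindent\textsf{Calculus}
\begin{itemize}
\item[--] We write $\lesssim$ for inequality up to a constant depending only on $f$, $\Y$, $G_0$ and the prior. We write $\asymp$ when this holds in both directions, and $\sim$ when a ratio tends to one.
\item[--] The Fourier transform is $\hat f(t):=\int e^{itx}f(x)\d x$. For a kernel $\psi$ and $a>0$, $\psi_a:=a^{-1}\psi(\cdot/a)$. The standard normal density is $\phi$, its distribution function is $\Phi$, and $\zeta$ is Riemann's zeta function.
\end{itemize}
\textsf{Probability}
\begin{itemize}
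\item[--] A measure and its distribution function share the same symbol, and $\delta_y$ is the unit mass at $y$. Locally finite measures on $\R$ carry the vague topology.
\item[--] $P_0$ is the law of $X$ and $\mathbb P_n$ is the empirical measure. The prior is $\Pi$ and the posterior is $\Pi_n$. These symbols also denote the corresponding integrals. Stochastic order symbols refer to $P_0^n$.
\end{itemize}
\textsf{Metrics and divergences}
\begin{itemize}
\item[--] $W_1(G,G')=\int|G(y)-G'(y)|\d y$ and $h^2(p,q):=\int(\sqrt p-\sqrt q)^2$.
\item[--] $\ell_G:=\log(p_G/p_0)$ and $\KL(G):=-P_0\ell_G$.
\end{itemize}

\section{Exact asymptotics for $L^1$-Wasserstein deconvolution of Dirichlet mixtures}\label{sec:bayes}

The following assumptions are in force throughout. The density $f$ is even, continuous and positive. For some $\beta>1$ and $k:=\lfloor\beta\rfloor+1$,
\begin{itemize}
\item[(F1)] $\hat f$ is positive and continuously differentiable, $|t|^\beta\hat f(t)\to B_f\in(0,\infty)$ as $|t|\to\infty$, and $|\hat f'(t)|\lesssim(1+|t|)^{-\beta-1}$;
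\item[(F2)] outside a bounded set, $f$ is of class $C^k$ and $|f^{(j)}|\lesssim f$ for $1\le j\le k$.
\end{itemize}
Examples, all with $B_f=1$, are the Laplace density ($\beta=2$), the symmetric gamma densities with $\hat f(t)=(1+t^2)^{-\beta/2}$, $\beta>1$, and the Linnik densities with $\hat f(t)=(1+|t|^\beta)^{-1}$, $1<\beta<2$.

The prior is a Dirichlet process whose base measure $\alpha$ is finite and has a density bounded away from zero on $\Y$. Given $G$, the latent variables $Y_1,\dots,Y_n$ are i.i.d.\ from $G$, and $X_i=Y_i+Z_i$. We also write $\Pi_n$ for the joint posterior of $G$ and the $Y_i$. The number of clusters $K_n$ is the number of distinct values among the $Y_i$. No assumption is made on $G_0\in\G$.

Put
\[L:=\log n,\qquad \e\equiv\e_n:=(L/n)^{1/(2\beta+1)},\qquad\text{so that}\quad n\e^{2\beta}=L/\e,\]
and define
\begin{equation}\label{eq:rho}
\rho(y):=\bigg\{\frac{2\beta(2\beta+1)\zeta(2\beta)B_f^2}{(2\pi)^{2\beta}}\,\frac{g_0(y)^2}{p_0(y)}\bigg\}^{1/(2\beta+1)},\qquad
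\kappa:=\int_\Y\rho,\qquad \omega:=\frac14\int_{g_0>0}\frac{g_0}\rho .
\end{equation}
Both integrals are finite. They are positive unless $G_0$ is singular.

To describe local structure, let $y$ be uniform on $\Y$ and let $\Lambda_n(G)$ be the joint law of $y$ and the magnified measure $A\mapsto\e^{-1}G(y+\e A)$. For $g,r>0$ and an independent $U$ uniform on $[0,1]$, define the random lattice
\[\mathscr C(g,r):=\frac gr\sum_{j\in\Z}\delta_{(j+U)/r},\]
and put $\mathscr C(0,0):=0$. Let $\Lambda$ be the joint law of $y$ and $\mathscr C(g_0(y),\rho(y))$. Convergence of such laws is weak convergence. We say that a quantity converges \emph{under the posterior} if it lies outside any given neighbourhood of its limit with posterior probability $\oP(1)$.

The first proposition describes a posterior draw. The second shows that draws are much closer to their mean than $\e$. Both are proved in Appendix E.

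\begin{proposition}\label{prop:post}
Under the posterior,
\[\e K_n\to\kappa,\qquad \frac{\KL(G)}{\e^{2\beta}}\to\frac\kappa{2\beta(2\beta+1)},\qquad \frac{W_1(G,G_0)}\e\to\omega,\qquad \Lambda_n(G)\to\Lambda .\]
Moreover, the marginal likelihood ratio $R_n:=\int\prod_{i=1}^n(p_G/p_0)(X_i)\,\Pi(\mathrm dG)$ satisfies
\[\log R_n=-\Big(\frac\kappa{2\beta}+\oP(1)\Big)n\e^{2\beta}.\]
\end{proposition}

\begin{remark}
The following heuristic explains \eqref{eq:rho}. On the scale of log-probabilities, the prior charges $\log(1/\e)\sim L/(2\beta+1)$ for each atom. If $G_0$ is replaced near $y$ by a lattice of spacing $d$, the log-likelihood falls by $nB_f^2\zeta(2\beta)(d/2\pi)^{2\beta}g_0^2/p_0$ per unit length. The total cost is smallest at $d=\e/\rho(y)$.
\end{remark}

\begin{remark}
If $G_0$ is not singular, then $K_n$ grows as $\kappa(n/\log n)^{1/(2\beta+1)}$, whatever the total mass of $\alpha$. By contrast, $K_n$ is of order $\log n$ under the prior. It is also of that order under the posterior in the setting of Ascolani (2026), where $G_0$ is finitely supported and the kernel is smooth.
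\end{remark}

Let $\pB:=\Pi_np_G=\GB*f$ be the Bayes density estimator.

\begin{proposition}\label{prop:spread}
We have
\[E\,\Pi_n\|p_G-\pB\|_2^2\lesssim\e^{2\beta}L^{-1/2}\qquad\text{and}\qquad E\,\Pi_nW_1(G,\GB)\lesssim\e L^{-1/(4\beta)}.\]
\end{proposition}

Convexity only shows that the posterior mean is no worse than a posterior draw. Proposition~\ref{prop:spread} implies that here it is no better either.

\begin{corollary}\label{cor:bayes}
In probability,
\[\frac{W_1(\GB,G_0)}\e\to\omega,\qquad \frac{h^2(\pB,p_0)}{\e^{2\beta}}\to\frac\kappa{4\beta(2\beta+1)},\qquad \Lambda_n(\GB)\to\Lambda .\]
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which, for almost every data sequence, one can choose $G_n\in\G$ that satisfy the last three limits in the first display of Proposition~\ref{prop:post} and also
\[W_1(G_n,\GB)=o(\e),\qquad \|p_{G_n}-\pB\|_2=o(\e^\beta).\]
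The first assertion follows from the triangle inequality. So does the second, in view of Lemma~\ref{lem:norms} in Appendix A. For the third, note that for every $\chi\in C_c^1(\R)$,
\[\int\bigg|\frac1\e\int\chi\Big(\frac{x-y}\e\Big)\d(G_n-\GB)(x)\bigg|\d y\le\|\chi'\|_1\frac{W_1(G_n,\GB)}\e\to0 .\]
Hence $\Lambda_n(G_n)$ and $\Lambda_n(\GB)$ have the same limit.
\end{proof}

\section{Rate of convergence for the MLE}\label{sec:ml}

Let $\hat G_n$ be any measurable maximizer of $\mathbb P_n\ell_G$ over the weakly compact set $\G$. For the comparison we need a bound on its error that is of smaller order than $\e$. The usual argument gives one, provided that neither the entropy estimate nor the inversion inequality loses a logarithm.

\begin{proposition}\label{prop:ml}
We have $E\,W_1(\hat G_n,G_0)\lesssim n^{-1/(2\beta+1)}$.
\end{proposition}

\begin{proof}
Let $\Delta_n$ be as in Lemma~\ref{lem:noise} of Appendix B. Since $\mathbb P_n\ell_{\hat G_n}\ge0$,
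\[\KL(\hat G_n)\le(\mathbb P_n-P_0)\ell_{\hat G_n}\le\tfrac12\KL(\hat G_n)+\Delta_n(\tfrac12).\]
Thus $E\,\KL(\hat G_n)\lesssim n^{-2\beta/(2\beta+1)}$. By Lemmas~\ref{lem:norms} and~\ref{lem:inv}, $W_1(G,G_0)\lesssim\KL(G)^{1/(2\beta)}$. Jensen's inequality completes the proof.
\end{proof}

\section{Exact rate of merging of Bayes and ML}\label{sec:merge}

We can now answer the question of the introduction.

\begin{proposition}\label{prop:main}
For every $G_0\in\G$,
\[W_1(\GB,\hat G_n)=(\omega+\oP(1))\Big(\frac{\log n}n\Big)^{1/(2\beta+1)}.\]
If $G_0$ is not singular, then, in probability,
\[\frac{W_1(\GB,\hat G_n)}{W_1(\GB,G_0)}\to1\qquad\text{and}\qquad\frac{W_1(\hat G_n,G_0)}{W_1(\GB,G_0)}\to0 .\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ml}, $|W_1(\GB,\hat G_n)-W_1(\GB,G_0)|\le W_1(\hat G_n,G_0)=\oP(\e)$. Now apply Corollary~\ref{cor:bayes}.
\end{proof}

For the Laplace density, $\zeta(4)=\pi^4/90$ gives $\rho^5=g_0^2/(72p_0)$, and \eqref{eq:laplace} follows.

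The two estimators therefore merge no faster than the worse of them converges. The logarithmic loss of the Bayes estimator is not confined to least favourable distributions. It occurs at every fixed $G_0$ that is not singular, however smooth. It even occurs when $G_0=\alpha/\alpha(\Y)$, that is, when the prior is centred at the truth.

\section{Final remarks}\label{sec:final}

We have determined the distance between the Bayes estimator and the MLE to first order, and traced it to a lattice that averaging over the posterior does not remove. The results have three limitations. First, the interval $\Y$ is bounded, as in Gao and van der Vaart (2016) and unlike in Scricciolo (2018). Second, for singular $G_0$ we only learn that the distance is $\oP(\e)$. Third, the factor separating the two rates is a small power of $\log n$, so no ranking at moderate sample sizes should be inferred.

Our arguments fix the spacing of the lattice but not its phase. We do not know whether the phase at a given point is asymptotically uniform over repeated samples. If it is, the error of $\GB$ consists of variance rather than bias. It would also be interesting to describe what replaces the lattice when the total mass of $\alpha$ grows like $1/\e$, so that atoms cease to be expensive.

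\section*{Appendix A: Auxiliary results and inversion inequality}

The assumptions and the assertions are preserved by affine changes of units, so from now on $\Y=[0,1]$. For a finite signed measure $\sigma$ on $\Y$, let
\[\|\sigma\|_*:=\sup\Big\{\int\chi\d\sigma:\ \chi\in C^k(\Y),\ \max_{0\le j\le k}\|\chi^{(j)}\|_\infty\le1\Big\}.\]
The \emph{$k$th primitive} of $\sigma$ is the function $x\mapsto\int(x-y)_+^{k-1}\d\sigma(y)/(k-1)!$.

\begin{lemma}\label{lem:norms}
Uniformly in $x\in\R$, $y\in\Y$ and $G\in\G$, we have $f(x-y)\asymp p_G(x)\asymp f(x)$. There is $x_1>2$ such that, for $u:=f*\sigma$,
\begin{equation}\label{eq:tail}
\sup_{|x|>x_1}\frac{|u(x)|}{p_0(x)}\lesssim\|\sigma\|_*\lesssim\|u\|_2,\qquad \int\frac{u^2}{p_0}\asymp\|u\|_2^2 .
\end{equation}
Moreover, $P_0\ell_G^2\asymp\KL(G)\asymp\|p_G-p_0\|_2^2$ and, as these quantities tend to zero,
\[\KL(G)\sim2h^2(p_G,p_0)\sim\int\frac{(p_G-p_0)^2}{2p_0}.\]
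\end{lemma}

\begin{proof}
By (F2), $\log f$ is Lipschitz outside a bounded set. It is also continuous, which gives the first claim. For large $|x|$, the functions $y\mapsto f(x-y)/p_0(x)$ are bounded in $C^k(\Y)$, which gives the first inequality in \eqref{eq:tail}.

By (F1), $\|u\|_2$ is equivalent to the Sobolev norm of order $-\beta$ of $\sigma$. Every $\chi\in C^k(\Y)$ has a $C^k$ extension supported in $[-1,2]$ with comparable norm, and $k>\beta$. This gives the second inequality. The last relation in \eqref{eq:tail} follows by splitting the integral at $|x|=x_1$.

The remaining claims follow from Taylor's formula applied to $\KL(G)=P_0(e^{\ell_G}-1-\ell_G)$ and to $h^2$. Indeed, the $\ell_G$ are uniformly bounded. Also, $\|p_G-p_0\|_2\to0$ implies $\|\ell_G\|_\infty\to0$, by \eqref{eq:tail} and the equicontinuity of the $p_G$.
\end{proof}

The next inequality uses the smoothing argument of Nguyen (2013), applied to distribution functions as in Dedecker \emph{et al.}\ (2015) and Rousseau and Scricciolo (2024).

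\begin{lemma}\label{lem:inv}
For $G,G'\in\G$, let $D(y):=G(y)-G'(y)$ and $u:=p_G-p_{G'}$. For $0<s\le1$,
\begin{equation}\label{eq:split}
\|D-\phi_s*D\|_1\le2s,\qquad\|\phi_s*D\|_2\lesssim s^{1-\beta}\|u\|_2 .
\end{equation}
Consequently, $W_1(G,G')\lesssim\|u\|_2^{1/\beta}$.
\end{lemma}

\begin{proof}
The first bound holds because $D$ has total variation at most $2$. Let $\sigma$ be the signed measure $G-G'$. For $|t|\le1$,
\[|\hat D(t)|=\Big|\int t^{-1}(e^{ity}-1)\d\sigma(y)\Big|\lesssim\|\sigma\|_*\lesssim\|u\|_2.\]
For $|t|>1$,
\[|\hat\phi(st)\hat D(t)|\lesssim e^{-s^2t^2/2}|t|^{\beta-1}|\hat u(t)|\lesssim s^{1-\beta}|\hat u(t)|.\]
This gives the second bound. Since $D$ vanishes outside $\Y$, we get $W_1(G,G')\lesssim s+s^{1-\beta}\|u\|_2$. Take $s=\min\{1,\|u\|_2^{1/\beta}\}$.
\end{proof}

\section*{Appendix B: Entropy estimates}

We use three published results.
\begin{itemize}
\item[--] For $s>1$, a ball of the Besov space $B^s_{1,\infty}$ on a bounded interval has sup-norm $\eta$-entropy $O(\eta^{-1/s})$. See Edmunds and Triebel (1996), Sect.~3.3.
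\item[--] Let a class of functions be uniformly bounded, with $L^2(P_0)$-norms less than $r$, and let $S$ be the supremum of $|\mathbb P_n-P_0|$ over it. Then $ES\lesssim n^{-1/2}I+I^2/(nr^2)$, where $I:=\int_0^r\{1+\log N_{[\,]}(\eta)\}^{1/2}\d\eta$ and $N_{[\,]}$ is the $L^2(P_0)$-bracketing number. See van der Vaart and Wellner (1996), Lemma 3.4.2.
\item[--] For such a class and $q\ge2$, $(ES^q)^{1/q}\lesssim ES+n^{-1+1/q}$. See Theorem 2.14.5 of the same book.
\end{itemize}

\begin{lemma}\label{lem:noise}
For $0<\lambda\le1$, let $\Delta_n(\lambda):=\sup_{G\in\G}\{|(\mathbb P_n-P_0)\ell_G|-\lambda\KL(G)\}\ge0$. Then
\[E\Delta_n(\lambda)\lesssim\lambda\,(\lambda^2n)^{-2\beta/(2\beta+1)}.\]
In particular, $E\Delta_n(L^{-1/2})\lesssim L^{-1/2}\e^{2\beta}$.
\end{lemma}

\begin{proof}
Let $f_{(j)}$ be the Littlewood--Paley piece of $f$ at frequencies of order $2^j$. By (F1),
\[\|f_{(j)}\|_1\lesssim\big(\|\hat f_{(j)}\|_2\|\hat f_{(j)}'\|_2\big)^{1/2}\lesssim2^{-j\beta}.\]
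Hence the $p_G$ lie in a ball of $B^\beta_{1,\infty}$, and their sup-norm entropy on $[-x_1,x_1]$ is $O(\eta^{-1/\beta})$.

The $k$th primitives of the elements of $\G$ lie in a ball of $B^k_{1,\infty}$ on $[-1,2]$. By Taylor's formula, their sup-norm distance on this interval controls $\|\cdot\|_*$. So $\G$ has $\|\cdot\|_*$-entropy $O(\eta^{-1/k})$. By \eqref{eq:tail}, the class $\{\ell_G\}$ therefore has sup-norm entropy $O(\eta^{-1/\beta})$ on all of $\R$.

Let $S(r):=\sup\{|(\mathbb P_n-P_0)\ell_G|:\KL(G)\le r^2\}$. Lemma~\ref{lem:norms} and the two maximal inequalities, with $q=2\beta+1$, give
\[\{ES(r)^2\}^{1/2}\lesssim n^{-1/2}r^{1-1/(2\beta)}\qquad\text{for }r\ge n^{-\beta/(2\beta+1)}.\]
At $r_0:=(\lambda^2n)^{-\beta/(2\beta+1)}$ the right-hand side equals $\lambda r_0^2$. Since $(x-c)_+\le x^2/c$ for $c>0$,
\[E\Delta_n(\lambda)\le ES(r_0)+\sum_{j\ge0}\frac{ES(2^{j+1}r_0)^2}{\lambda4^jr_0^2}\lesssim\lambda r_0^2\Big(1+\sum_{j\ge0}2^{-j/\beta}\Big).\qedhere\]
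\end{proof}

\section*{Appendix C: Optimality of lattices}

In this appendix we identify the nearly optimal ways of trading $\KL(G)$ against the number of atoms of $G$. The first lemma adapts the linear programming bound of Cohn and Kumar (2007), Sect.~9, to atoms with arbitrary weights. We give a full proof because we need the case of equality.

\begin{lemma}\label{lem:lattice}
Let a random measure $\mu$ and a point process $\xi$ on $\R$ be jointly stationary, with finite intensities $g>0$ and $r$. Suppose that $\mu$ is carried by the points of $\xi$. Then $r>0$ and, for every $a>0$,
\[\mathrm{Var}\int\phi_a\d\mu\ \ge\ g^2\sum_{j\ne0}e^{-(2\pi jra)^2}.\]
If equality holds for some $a$, then $\mu$ has the law of $\mathscr C(g,r)$.
\end{lemma}

\begin{proof}
Clearly $r>0$. By Poisson summation, the right-hand side is the variance for $\mathscr C(g,r)$. We may assume that the left-hand side is finite and, by scaling, that $g=r=1$.

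Let $\gamma(A):=E\int_{[0,1)}\mu(x+A)\,\mu(\mathrm dx)$ be the reduced second moment measure. It is uniformly bounded on unit intervals, and $\gamma-\Leb$ is positive definite, see Daley and Vere-Jones (2003), Chap.~8. Also, $E(\int\phi_a\d\mu)^2=\int\phi_{a\sqrt2}\d\gamma$. With $v:=1/(4a^2)$, we must therefore show that
\[\Theta:=\int e^{-vx^2}\d\gamma(x)-\sum_{j\in\Z}e^{-vj^2}\ge0 .\]

For $j\ge1$, the function
\[\prod_{i\ge j}\Big(1-\frac{x^2}{i^2}\Big)=\frac{\Gamma(j)^2}{\Gamma(j+x)\Gamma(j-x)}\]
is $O(1/|x|)$. By Cauchy's beta integral, it is the characteristic function of the density proportional to $\cos^{2j-2}(t/2)$ on $[-\pi,\pi]$. Put $s_m:=\lceil m/2\rceil^2$ and
\[Q_m(x):=\prod_{i>m}(1-x^2/s_i),\qquad m\ge0.\]
Each $Q_m$ is a product of two of these functions, and $Q_0(x)=(\sin\pi x)^2/(\pi x)^2$. Thus $|Q_m|\le1$ and $Q_m(x)=O(x^{-2})$. Moreover, $\hat Q_m$ is continuous, nonnegative and zero outside $(-2\pi,2\pi)$. Apply positive definiteness to $Q_m(x)e^{-\eta x^2}$, let $\eta\downarrow0$, and then use Poisson summation. This gives
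\begin{equation}\label{eq:pd}
\int Q_m\d\gamma\ge\int Q_m(x)\d x=\sum_{j\in\Z}Q_m(j).
\end{equation}

We next expand the Gaussian in the $Q_m$. Let $(D_t)$ be the Markov chain that starts at $M$ and jumps from $m\ge1$ to $m-1$ at rate $s_m$. Let $\tau_M$ be the time at which it reaches $0$. Since $s_m(Q_{m-1}-Q_m)=-x^2Q_m$, the process $e^{tx^2}Q_{D_t}(x)$, stopped at $\tau_M$, is a martingale. Taking expectations at $t=v$ yields
\[Q_M(x)e^{-vx^2}=\sum_{m=1}^MP(D_v=m)\,Q_m(x)+F_M(x),\]
where
\[F_M(x):=Q_0(x)\,E\big[e^{-(v-\tau_M)x^2};\ \tau_M\le v\big]\ge0 .\]
Since $F_M$ vanishes at the nonzero integers, \eqref{eq:pd} implies
\[\int Q_M(x)e^{-vx^2}\d\gamma(x)-\sum_{j\in\Z}Q_M(j)e^{-vj^2}\ge\int F_M\d\gamma-F_M(0).\]

Let $M\to\infty$. Then $Q_M\to1$ pointwise. The $\tau_M$ can be realized as partial sums of independent exponential variables with means $1/s_m$. Since $\sum1/s_m<\infty$, their limit $\tau$ satisfies $P(\tau\le v)>0$. Hence $F_M$ converges pointwise to a function $F\ge0$ that vanishes exactly on $\Z\setminus\{0\}$. Dominated convergence on the left and Fatou's lemma on the right give
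\[\Theta\ge\int_{x\ne0}F\d\gamma+F(0)\big(\gamma(\{0\})-1\big).\]
The atoms of $\mu$ in $[0,1)$ have expected total mass one and expected number at most one. By the Cauchy--Schwarz inequality, $\gamma(\{0\})=E\sum_{x\in[0,1)}\mu(\{x\})^2\ge1$. Thus $\Theta\ge0$.

If $\Theta=0$, then all distances between atoms are integers, the atoms have intensity one, and each has mass one. So $\mu$ is the counting measure of a coset of $\Z$. By stationarity the coset is uniformly distributed.
\end{proof}

For $G\in\G$ and an integer $N$, put
\[J_n(G,N):=\frac{\KL(G)}{\e^{2\beta}}+\frac{\e N}{2\beta+1}.\]

\begin{lemma}\label{lem:rigid}
Let $G_n\in\G$ and let $T_n\subset\Y$ be finite sets. Suppose that, as $n\to\infty$ along some sequence,
\[G_n(T_n)\to1\qquad\text{and}\qquad\limsup J_n(G_n,|T_n|)\le\frac{\kappa}{2\beta}.\]
Then
\[\e|T_n|\to\kappa,\qquad\frac{\KL(G_n)}{\e^{2\beta}}\to\frac\kappa{2\beta(2\beta+1)},\qquad\frac{W_1(G_n,G_0)}\e\to\omega,\qquad\Lambda_n(G_n)\to\Lambda .\]
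\end{lemma}

\begin{proof}
It suffices to prove the assertions along a further subsequence of any given subsequence.

\smallskip
\noindent\emph{Step 1: a stationary limit.} Let $y$ be uniform on $\Y$, and put
\[\mu_n(A):=\e^{-1}G_n(y+\e A),\qquad \xi_n(A):=|T_n\cap(y+\e A)|.\]
Then $E\mu_n\le\Leb$ and $E\xi_n\le\e|T_n|\,\Leb$, with $\e|T_n|$ bounded. Hence $(y,\mu_n,\xi_n)$ converges in law, along a subsequence, to some $(y,\mu,\xi)$. Because the law of $y$ is fixed, the convergence holds jointly with any measurable function of $y$.

Shifting $(\mu_n,\xi_n)$ by $s$ amounts to moving $y$ by $\e s$. So, given $y$, the pair $(\mu,\xi)$ is stationary. Denote its conditional intensities by $g(y)$ and $r(y)$. The part of $\mu_n$ coming from outside $T_n$ has intensity at most $1-G_n(T_n)\to0$, so $\mu$ is carried by the points of $\xi$. By Fatou's lemma,
\begin{equation}\label{eq:count}
\liminf\e|T_n|\ge\int_\Y r .
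\end{equation}

\noindent\emph{Step 2: a lower bound on the divergence.} Let $\sigma_n$ be the signed measure $G_n-G_0$, and let $v_n:=\e^{-\beta}f*\sigma_n$. By Lemma~\ref{lem:norms}, $v_n$ is bounded in $L^2$. Let $w:=\min\{p_0^{-1/2},C\}$, with $C$ so large that $w=p_0^{-1/2}$ on $\Y$. This function is bounded and uniformly continuous. Define $\psi\in L^1$ by $\hat\psi(t):=|t|^\beta e^{-t^2/2}$. By Lemma~\ref{lem:norms} and Plancherel's theorem,
\[\frac{\KL(G_n)}{\e^{2\beta}}+o(1)\ge\frac12\|wv_n\|_2^2=\frac1{\Gamma(\beta)}\int_0^\infty\|\psi_{a\e}*(wv_n)\|_2^2\,\frac{\mathrm da}a .\]

Fix $a$. By the uniform continuity of $w$, $\psi_{a\e}*(wv_n)-w\,(\psi_{a\e}*v_n)\to0$ in $L^2$. The function $\psi_{a\e}*v_n-B_fa^\beta\phi_{a\e}*\sigma_n$ has Fourier transform
\[(a\e)^\beta e^{-(a\e t)^2/2}\big(|t|^\beta-B_f/\hat f(t)\big)\,\hat v_n(t).\]
By (F1), the factor in front of $\hat v_n$ tends to zero uniformly. So this function also tends to zero in $L^2$.

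Now $\phi_{a\e}*G_0\to g_0$ almost everywhere. Also, $\phi_{a\e}*G_n(y)=\int\phi_a\d\mu_n$ converges in law to $\int\phi_a\d\mu$, the tails of $\phi_a$ being controlled by $E\mu_n\le\Leb$. Two applications of Fatou's lemma give
\[\liminf\frac{\KL(G_n)}{\e^{2\beta}}\ge\frac{B_f^2}{\Gamma(\beta)}\int_\Y\frac{\mathrm dy}{p_0(y)}\int_0^\infty a^{2\beta-1}\Big\{\mathrm{Var}\Big(\int\phi_a\d\mu\Bigm|y\Big)+(g(y)-g_0(y))^2\Big\}\d a .\]
The left-hand side is finite, so $g=g_0$ almost everywhere. We apply Lemma~\ref{lem:lattice}, the identity $\int_0^\infty a^{2\beta-1}e^{-c^2a^2}\d a=\Gamma(\beta)/(2c^{2\beta})$ and the definition \eqref{eq:rho}. They give
\begin{equation}\label{eq:energy}
\liminf\frac{\KL(G_n)}{\e^{2\beta}}\ge\int_{g_0>0}\frac{B_f^2\zeta(2\beta)g_0^2}{p_0\,(2\pi r)^{2\beta}}=\frac1{2\beta(2\beta+1)}\int_{g_0>0}\frac{\rho^{2\beta+1}}{r^{2\beta}} .
\end{equation}

\noindent\emph{Step 3: the case of equality.} For $\rho,r>0$,
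\[\frac1{2\beta+1}\Big(\frac{\rho^{2\beta+1}}{2\beta r^{2\beta}}+r\Big)\ge\frac\rho{2\beta},\]
with equality only at $r=\rho$. Together with \eqref{eq:count} and \eqref{eq:energy}, the hypothesis on $J_n$ forces $r=\rho$ almost everywhere. It also gives the first two limits. Finally, it forces equality in Lemma~\ref{lem:lattice} for almost all $(y,a)$ with $g_0(y)>0$. Where $g_0(y)=0$, the measure $\mu$ vanishes. Hence $(y,\mu)$ has law $\Lambda$.

\smallskip
\noindent\emph{Step 4: the Wasserstein distance.} Let $q_n(y):=(G_n(y)-G_0(y))/\e$, so that $W_1(G_n,G_0)/\e=E|q_n(y)|$. By \eqref{eq:split}, for fixed $a$ and large $n$,
\begin{equation}\label{eq:q}
\|q_n-\phi_{a\e}*q_n\|_1\le2a,\qquad\|\phi_{a\e}*q_n\|_2\lesssim a^{1-\beta}.
\end{equation}
Taking $a$ small shows that $(q_n)$ is uniformly integrable on $\Y$. Hence so is $q_n-\phi_{a\e}*q_n$, for each $a$.

Let $\Psi(t):=\mathbf 1\{t\le0\}-\Phi(-t)$, which has integral zero. By differentiation of $G_0$, for almost every $y$,
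\[(q_n-\phi_{a\e}*q_n)(y)=\int\Psi(t/a)\d\mu_n(t)+o(1).\]
Almost surely $\mu$ has no atom at zero, so this converges in law to $\int\Psi(t/a)\d\mu(t)$. The limit equals $q(0)-\phi_a*q(0)$, where $q$ is the periodic primitive of $\mu-g_0(y)\Leb$ that has mean zero.

If $g_0(y)=0$, then $q=0$. Otherwise $q$ is a sawtooth bounded by $g_0/(2\rho)$, which is integrable over $\Y$, and $E(|q(0)|\mid y)=g_0/(4\rho)$. As $a\to\infty$, $\phi_a*q(0)\to0$. Let $n\to\infty$ and then $a\to\infty$, and use the second bound in \eqref{eq:q}. We conclude that $E|q_n(y)|\to\omega$.
\end{proof}

\section*{Appendix D: A sharp prior mass estimate}

The usual prior mass bounds prescribe every weight and every location to high polynomial precision, which loses the constant. We prescribe most of them only to a fixed relative precision. The resulting errors are cancelled by a small proportion of precisely tuned atoms, which we call \emph{anchors}.

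\begin{lemma}\label{lem:mass}
For every $\eta>0$ and all large $n$,
\[\Pi\Big(\frac{\KL(G)}{\e^{2\beta}}\le\frac\kappa{2\beta(2\beta+1)}+\eta\Big)\ge\exp\Big\{-\Big(\frac\kappa{2\beta+1}+\eta\Big)\frac L\e\Big\}.\]
\end{lemma}

\begin{proof}
\emph{Step 1: a template.} We first construct a rectangle rule with positive end corrections, in the spirit of Alpert (1999). Let
\[b(x):=\sum_{j\ne0}(2\pi ij)^{-k}e^{2\pi ijx}.\]
Then $b^{(k)}=\sum_{j\in\Z}\delta_j-\Leb$ and $b(-x)=(-1)^kb(x)$.

On $(0,\infty)$, the $k$th primitive of $\sum_{j\ge1}\delta_j-\Leb|_{(0,\infty)}$ differs from $b$ by a fixed polynomial of degree less than $k$. Adding $\sum_{j=1}^{M_0}c_j\delta_j$ cancels this polynomial on $[M_0,\infty)$, provided that the moments $\sum c_jj^l$, $0\le l<k$, take certain fixed values. Seek $c_j=p(j/M_0)/M_0$, with $p$ a polynomial of degree less than $k$. After the $l$th equation is divided by $M_0^l$, the system has a bounded right-hand side, and its matrix tends to the Hilbert matrix as $M_0\to\infty$. So we can fix $M_0$ and a solution with $|c_j|\le1/2$. Put $c_j:=0$ for $j>M_0$.

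For $M>2M_0$, let $H_M$ be the $k$th primitive of
\[\sum_{j=1}^{M-1}(1+c_j+c_{M-j})\,\delta_j-\Leb|_{(0,M)} .\]
By reflection, $H_M$ vanishes outside $[0,M]$ and equals $b$ on $[M_0,M-M_0]$. Both $H_M$ and $H_M^{(k-1)}$ are bounded uniformly in $M$.

\smallskip
\noindent\emph{Step 2: blocks.} We shall choose, in this order, $A$ large, $\eta_1$ small, $R$ large and $\eta_2$ small, and then let $n\to\infty$. Divide $\Y$ into $\lceil1/(R\e)\rceil$ open blocks $I$ of equal length, together with their endpoints. Let $s_I$ be the left endpoint of $I$ and let $g_I:=G_0(I)/|I|$. Define $\rho_I$ by \eqref{eq:rho}, with $g_I$ and $p_0(s_I)$ in place of $g_0(y)$ and $p_0(y)$. Put
\[M_I:=\lceil|I|\rho_I/\e\rceil+2M_0+k,\qquad d_I:=|I|/M_I.\]
Since $d_I\rho_I\le\e$,
\begin{equation}\label{eq:cell}
\frac{B_f^2\zeta(2\beta)}{(2\pi)^{2\beta}p_0(s_I)}\,g_I^2d_I^{2\beta+1}\le\frac{\e^{2\beta+1}}{2\beta(2\beta+1)} .
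\end{equation}
Call $I$ \emph{good} if
\[1/A\le g_I\le A\qquad\text{and}\qquad\sup_{x\in I}|G_0((s_I,x])-g_I(x-s_I)|\le\eta_2\e,\]
and \emph{bad} otherwise. On good blocks, $d_I/\e$ lies between positive constants that depend on $A$ but not on $\eta_1$, $R$ or $\eta_2$.

The step function with values $\rho_I$ converges to $\rho$ almost everywhere and is bounded in $L^{\beta+1/2}$. Hence it converges in $L^1$. Almost every $y$ with $1/A<g_0(y)<A$ eventually lies in a good block. Let $\theta_A$ be the integral of $\rho$ over $\{g_0\notin(1/A,A)\}$, so that $\theta_A\to0$ as $A\to\infty$. For large $n$,
\begin{equation}\label{eq:blocks}
\e\sum_IM_I\le\kappa+C/R,\qquad\e\sum_{I\text{ bad}}M_I\le\theta_A+C/R .
\end{equation}
We construct a probability measure $\nu$ by modifying $G_0$ inside each block. The block endpoints keep their $G_0$-mass and count as anchors.

\smallskip
\noindent\emph{Step 3: bad blocks.} Cut a bad block into at most $2M_I$ open intervals of length at most $d_I$ and $G_0$-mass at most $g_Id_I$. The cut points keep their mass. On each interval, Carath\'eodory's theorem lets us replace $G_0$ by a positive measure with at most $k$ atoms and the same moments of order less than $k$. These atoms and the cut points are anchors.

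The change made on one interval has a $k$th primitive $H$ that is supported in the closure of that interval. It satisfies $|H|\lesssim g_Id_I^k$ and $|H'|\lesssim g_Id_I^{k-1}$. Put $\vartheta:=k-\beta\in(0,1]$ and $|H|_\vartheta^2:=\int|t|^{2\vartheta}|\hat H(t)|^2\d t$. By interpolation and \eqref{eq:cell},
\[|H|_\vartheta^2\lesssim g_I^2d_I^{2\beta+1}\lesssim\e^{2\beta+1}.\]
For functions that are nonzero on disjoint intervals, $|\sum H_i|_\vartheta^2\le2\sum|H_i|_\vartheta^2$. This is clear for $\vartheta=1$. For $\vartheta<1$, $|H|_\vartheta^2$ is a multiple of $\iint|H(x)-H(x')|^2|x-x'|^{-1-2\vartheta}\d x\d x'$, and at most two of the $H_i$ contribute at each pair $(x,x')$.

Since $\hat f(t)\lesssim|t|^{-\beta}$, the total change $\sigma_{\rm bad}$ made on the bad blocks satisfies
\begin{equation}\label{eq:bad}
\|f*\sigma_{\rm bad}\|_2^2\lesssim(\theta_A+1/R)\,\e^{2\beta}.
\end{equation}

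\noindent\emph{Step 4: the ideal configuration on good blocks.} Let
\[H^\circ(x):=\sum_{I\text{ good}}g_Id_I^kH_{M_I}\big((x-s_I)/d_I\big),\qquad\sigma^\circ:=(H^\circ)^{(k)}.\]
On a good block, $\sigma^\circ$ consists of the \emph{ideal weights} $g_Id_I(1+c_j+c_{M_I-j})$ at the \emph{sites} $s_I+jd_I$, $1\le j<M_I$, minus $g_I\Leb$.

Put $[H]:=\e^{-k}\|H\|_2+\e^{-1}\|H^{(k-1)}\|_2$, so that $[H^\circ]\le C_A$. The Fourier transform of $\e^{-\beta}f*H^{(k)}$ is $m_n(\e t)\,\e^{-k}\hat H(t)$, where
\[m_n(s):=(-is)^k\e^{-\beta}\hat f(s/\e).\]
Since $|m_n(s)|\lesssim|s|^{k-\beta}\le1+|s|^{k-1}$,
\begin{equation}\label{eq:op}
\|f*H^{(k)}\|_2\lesssim\e^\beta[H].
\end{equation}
Let $m(s):=B_f(-is)^k|s|^{-\beta}$. By (F1), $(m_n-m)/(1+|s|^{k-1})\to0$ uniformly. Since $0<k-\beta<k-1$, the function $m$ is continuous and is $o(|s|^{k-1})$ at infinity. So there is a real $\chi\in C_c^\infty(\R)$ with $|\hat\chi-m|\le\eta_1(1+|s|^{k-1})$. For large $n$, the function $V:=\e^{-k}\chi_\e*H^\circ$ then satisfies
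\[\|\e^{-\beta}f*\sigma^\circ-V\|_2\le C_A\eta_1 .\]

The function $V$ is bounded by a constant $C_{A,\chi}$. Discard the points within distance $C_{A,\chi}\e$ of a block endpoint; these form a set of measure $O(1/R)$, with a constant depending on $A$ and $\chi$. At the remaining points, $V$ vanishes off the good blocks. On a good block it agrees with a $d_I$-periodic function. With $t_j:=2\pi j\e/d_I$, the mean square of this function is
\[g_I^2\sum_{j\ne0}\frac{|\hat\chi(t_j)|^2}{t_j^{2k}}\le2\zeta(2\beta)B_f^2g_I^2\Big(\frac{d_I}{2\pi\e}\Big)^{2\beta}+C_A\eta_1 .\]
Each good block consists of $M_I$ periods, and $p_0$ is continuous and positive. The region $|x|>x_1$ is negligible by \eqref{eq:tail}, because $\|\sigma^\circ\|_*\le\|H^\circ\|_1=O(\e^k)=o(\e^\beta)$. By \eqref{eq:cell} and \eqref{eq:blocks}, after enlarging the constants,
\begin{equation}\label{eq:ideal}
\limsup\e^{-2\beta}\int\frac{(f*\sigma^\circ)^2}{2p_0}\le\frac\kappa{2\beta(2\beta+1)}+C_A\eta_1+\frac{C_{A,\chi}}R .
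\end{equation}

\noindent\emph{Step 5: perturbations.} In this step the $O$-constants may depend on $A$ and $R$. In each good block, declare the first $k$ sites to be anchors. Replace every other site $z$ by the \emph{window} $[z,z+\eta_2\e]$. Call a measure $\mu$ on the union of the windows \emph{admissible} if the mass of each window exceeds its ideal weight by an amount in $[0,\eta_2\e]$.

Given an admissible $\mu$, define $\nu$ on a good block as $\mu$ plus masses at the $k$ anchors. These masses are chosen so that $\nu$ and $G_0$ have the same moments of order less than $k$ on the block. With the ideal weights at the anchors, the integrals of $((x-s_I)/\e)^l$, $l<k$, would be wrong by $O(\eta_2\e)$. The required masses solve a Vandermonde system, and so they differ from the ideal weights by $O(\eta_2\e)$. They are therefore positive when $\eta_2$ is small.

We now have a probability measure $\nu$, and we can write
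\[\nu-G_0=\sigma^\circ+\sigma_{\rm bad}+\sigma'.\]
The measure $\sigma'$ is carried by the good blocks, and on each of them it annihilates polynomials of degree less than $k$. Its distribution function is $O(\eta_2\e)$ off the windows and $O(\e)$ on them. The windows have total length $O(\eta_2)$. Hence the $k$th primitive $H$ of $\sigma'$ satisfies $[H]=O(\eta_2^{1/2})$.

Combine this with \eqref{eq:tail} and \eqref{eq:bad}--\eqref{eq:ideal}. The parameters can be chosen so that, for large $n$ and all admissible $\mu$,
\begin{equation}\label{eq:nu}
\e^{-2\beta}\int\frac{(p_\nu-p_0)^2}{2p_0}\le\frac\kappa{2\beta(2\beta+1)}+\frac\eta2 .
\end{equation}
By \eqref{eq:blocks}, we can also arrange that there are at most $(\kappa+\eta/4)/\e$ windows and at most $\eta/(16\e)$ anchors.

\smallskip
\noindent\emph{Step 6: the prior probability.} Write $G=\Xi/\Xi(\Y)$, where $\Xi$ is the gamma process with shape measure $\alpha$. Divide $\Y$ into $n^2$ equal intervals. Those that contain an anchor are disjoint from the windows when $n$ is large. Consider the event on which
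\begin{itemize}
\item[(i)] the restriction $\mu$ of $\Xi$ to the windows is admissible;
\item[(ii)] each small interval $S$ that contains an anchor has $\Xi(S)-\nu(S)\in[n^{-2},2n^{-2}]$, where $\nu$ is built from $\mu$;
\item[(iii)] the rest of $\Y$ has $\Xi$-mass at most $1/n$.
\end{itemize}
By (F1), $\|f(\cdot-z)-f\|_2\lesssim|z|^{1/2}$. So on this event $\|p_G-p_\nu\|_2\lesssim1/n=o(\e^\beta)$. By \eqref{eq:nu} and Lemma~\ref{lem:norms}, the required bound on $\KL(G)$ holds there.

Let $n^{-2}\le w<w+s\le3$. A gamma variable with shape $a\le\alpha(\Y)$ falls in $[w,w+s]$ with probability at least
\[c\,a\,n^{-2a}\,\frac s{w+s}.\]
Over disjoint sets, the factors $n^{-2a}$ have product at least $n^{-2\alpha(\Y)}$. Apart from these factors, a window contributes at least $c'\e$, with $c'>0$ depending on the parameters. Conditionally on $\mu$, an interval in (ii) contributes at least $c'n^{-4}$. Event (iii) has probability at least $cn^{-\alpha(\Y)}$.

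We use the independence of $\Xi$ on disjoint sets and the bound $\log(1/\e)\le L/(2\beta+1)$. Minus the logarithm of the probability of (i)--(iii) is then at most
\[\frac{\kappa+\eta/4}\e\cdot\frac L{2\beta+1}+\frac\eta{16\e}\cdot4L+O(1/\e+L).\]
This proves the lemma.
\end{proof}

\section*{Appendix E: Posterior asymptotics for Dirichlet mixtures}

We use the stick-breaking representation and the conjugacy of the Dirichlet process, see Ghosal and van der Vaart (2017), Chap.~4. Put $\lambda:=L^{-1/2}$ and $\Delta:=\Delta_n(\lambda)$. By Lemma~\ref{lem:noise}, $E\Delta\lesssim\lambda\e^{2\beta}$ and, for every $G\in\G$,
\begin{equation}\label{eq:sandwich}
-(1+\lambda)\KL(G)-\Delta\le\mathbb P_n\ell_G\le-(1-\lambda)\KL(G)+\Delta .
\end{equation}
The left-hand inequality and Lemma~\ref{lem:mass} give, with a deterministic $o(1)$,
\begin{equation}\label{eq:evidence}
\log R_n\ge-n\Delta-\Big(\frac\kappa{2\beta}+o(1)\Big)n\e^{2\beta}.
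\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:post}]
Let $N(G)$ be the least number of atoms of $G$ whose total mass is at least $1-n^{-2}$. In the stick-breaking construction, the negative logarithms of the successive remainders form a Poisson process of rate $\alpha(\Y)$. So, under the prior, $N(G)-1$ is dominated by a Poisson variable with mean $2\alpha(\Y)L$. Let $s:=\log(1/(\e L))$, so that $s\sim L/(2\beta+1)$. Then
\[\Pi e^{sN(G)}\le\exp\{s+2\alpha(\Y)/\e\}=e^{o(n\e^{2\beta})}.\]
Uniformly in $G$,
\[(1-\lambda)n\KL(G)+sN(G)\ge(1-o(1))\,n\e^{2\beta}J_n(G,N(G)).\]
By \eqref{eq:sandwich}, for each $c\ge0$,
\begin{equation}\label{eq:num}
\int_{J_n(G,N(G))\ge c}e^{n\mathbb P_n\ell_G}\,\Pi(\mathrm dG)\le\exp\{n\Delta-(c-o(1))n\e^{2\beta}\}.
\end{equation}
Dividing by $R_n$ and using \eqref{eq:evidence}, we obtain
\[\Pi_n\big(J_n(G,N(G))\ge\kappa/(2\beta)+\eta\big)=\oP(1)\qquad\text{for every }\eta>0.\]

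Let $T:=\{Y_1,\dots,Y_n\}$, so that $|T|=K_n$. Given $G$ and the data, $Y_i$ has density $f(X_i-\cdot)/p_G(X_i)\lesssim1$ with respect to $G$. The probability that some $Y_i$ falls outside the $N(G)$ largest atoms is thus $O(1/n)$. Hence $\Pi_n(K_n>N(G))\lesssim1/n$.

Given the $Y_i$ and the data, $G$ is a Dirichlet process with base measure $\alpha+\sum\delta_{Y_i}$. Hence $\Pi_n(1-G(T))\lesssim1/n$. It follows that, for every $\eta>0$, with posterior probability $1-\oP(1)$,
\begin{equation}\label{eq:good}
G(T)\ge1-n^{-1/2}\qquad\text{and}\qquad J_n(G,K_n)\le J_n(G,N(G))\le\frac\kappa{2\beta}+\eta .
\end{equation}

Fix neighbourhoods of the four limits. For some $\eta>0$ and all large $n$, every pair $(G,T)$ satisfying \eqref{eq:good} has its four quantities in these neighbourhoods. Otherwise a diagonal sequence would contradict Lemma~\ref{lem:rigid}. This proves the four limits.

In particular, $J_n(G,K_n)\to\kappa/(2\beta)$ under the posterior, and by \eqref{eq:good} the same is true of $J_n(G,N(G))$. So, for $c=(\kappa/(2\beta)-\eta)_+$, the left-hand side of \eqref{eq:num} equals $(1-\oP(1))R_n$. This gives the upper bound on $\log R_n$ that matches \eqref{eq:evidence}.
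\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spread}]
For large $n$, \eqref{eq:sandwich} and \eqref{eq:evidence} give
\[\Pi_n(\KL>t)\le\exp\{-nt/2+2n\Delta+Cn\e^{2\beta}\}.\]
Integrating over $t$, we get $\Pi_n(\KL-2C\e^{2\beta})_+\le4\Delta+2/n$. Since $\KL$ is bounded on $\G$, it follows that
\begin{equation}\label{eq:moments}
E\,\Pi_n\KL\lesssim\e^{2\beta},\qquad E\,\Pi_n\KL^2\lesssim\e^{4\beta}+E\Delta+n^{-1}\lesssim\lambda\e^{2\beta}.
\end{equation}

Now add one more observation. Then $\Pi_{n+1}(\mathrm dG)=p_G(X_{n+1})\,\Pi_n(\mathrm dG)/\pB(X_{n+1})$, and therefore
\[V_n:=E\,\Pi_{n+1}\ell_G(X_{n+1})-E\,\Pi_n\ell_G(X_{n+1})=E\int\mathrm{Cov}_{\Pi_n}\big(p_G(x),\log p_G(x)\big)\frac{p_0(x)}{\pB(x)}\d x .\]
The covariance is half the mean of $(p_G-p_{G'})(\log p_G-\log p_{G'})$ over two independent posterior draws $G$ and $G'$. The $p_G$ are uniformly bounded and $p_0\asymp\pB$. Hence
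\[V_n\gtrsim E\,\Pi_n\|p_G-\pB\|_2^2 .\]

On the other hand, $\Pi_{n+1}$ is symmetric in the $n+1$ observations, while $\Pi_n$ is independent of $X_{n+1}$. Hence
\[V_n=E\,\Pi_{n+1}(\mathbb P_{n+1}-P_0)\ell_G+\big(E\,\Pi_n\KL-E\,\Pi_{n+1}\KL\big).\]
The first term is $\lesssim\lambda\e^{2\beta}$, by Lemma~\ref{lem:noise} and \eqref{eq:moments} with $n+1$ in place of $n$.

For the second term, the Cauchy--Schwarz and Jensen inequalities give
\[\int\frac{p_0p_G}{\pB}\ge\Big(\int\sqrt{p_0p_G}\Big)^2\ge e^{-\KL(G)}\ge1-\KL(G).\]
Consequently,
\[E\,\Pi_{n+1}\KL=E\,\Pi_n\Big[\KL(G)\int\frac{p_0p_G}{\pB}\Big]\ge E\,\Pi_n\KL-E\,\Pi_n\KL^2 .\]
By \eqref{eq:moments}, $V_n\lesssim\lambda\e^{2\beta}$, which proves the first assertion. The second follows from Lemma~\ref{lem:inv} and Jensen's inequality.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
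\item Alpert BK (1999) Hybrid Gauss-trapezoidal quadrature rules. SIAM J Sci Comput 20:1551--1584
\item Ascolani F (2026) Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109
\item Bariletto N, Le D, Rinaldo A, Ho N (2026) Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845
\item Cohn H, Kumar A (2007) Universally optimal distribution of points on spheres. J Amer Math Soc 20:99--148
\item Daley DJ, Vere-Jones D (2003) An introduction to the theory of point processes, vol I, 2nd edn. Springer, New York
\item Dedecker J, Fischer A, Michel B (2015) Improved rates for Wasserstein deconvolution with ordinary smooth error in dimension one. Electron J Stat 9:234--265
\item Edmunds DE, Triebel H (1996) Function spaces, entropy numbers, differential operators. Cambridge University Press, Cambridge
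\item Gao F, van der Vaart A (2016) Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. Electron J Stat 10:608--627
\item Ghosal S, van der Vaart A (2017) Fundamentals of nonparametric Bayesian inference. Cambridge University Press, Cambridge
\item Graf S, Luschgy H (2000) Foundations of quantization for probability distributions. Lecture Notes in Mathematics 1730. Springer, Berlin
\item Nguyen X (2013) Convergence of latent mixing measures in finite and infinite mixture models. Ann Statist 41:370--400
\item Rousseau J, Scricciolo C (2024) Wasserstein convergence in Bayesian and frequentist deconvolution models. Ann Statist 52. arXiv:2309.15300
\item Sandier E, Serfaty S (2015) 1D log gases and the renormalized energy: crystallization at vanishing temperature. Probab Theory Related Fields 162:795--846
\item Scricciolo C (2018) Bayes and maximum likelihood for $L^1$-Wasserstein deconvolution of Laplace mixtures. Stat Methods Appl 27. arXiv:1708.05445
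\item van der Vaart AW, Wellner JA (1996) Weak convergence and empirical processes. Springer, New York
\item Watanabe S (2010) Equations of states in singular statistical estimation. Neural Networks 23:20--34
\item Xiong Y, Ju NP, Rao V (2026) Statistical properties of nonparametric MLE under Laplace noise. arXiv:2608.25997
\item Zhensykbaev AA (1981) Monosplines of minimal norm and the best quadrature formulae. Russian Math Surveys 36(4):121--180
\end{list}

\end{document}
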